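# Phasing In Several Taxes in a Multicriteria Linear Program: A Sharp Bound on Pollution Swapping with Application to Diet Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

When several pollutants are taxed, raising the taxes in fixed proportions can make the excretions of a least cost diet oscillate arbitrarily widely compared with their net change. We show that another order of increase keeps these oscillations small. For every linear program with a bounded feasible set, the taxes can be raised continuously to any prescribed levels, with a suitable choice among tied optimal diets, so that the total variation of the excretions is at most three times their net change. Both are measured in the $\ell_1$ norm weighted by the tax increases. The constant is optimal and does not depend on the number of pollutants. The same argument gives a sharp bound on the length of paths in the Pareto set. For two taxes and a given number of steps, we compute a schedule meeting the bound, up to any additive error, from bicriteria Pareto sets.

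## Keywords

Multicriteria Linear Program, Pareto Set, Weighted-Sum, Taxation System, Pollution Swapping, Total Variation

## 1. Introduction

A tax on nitrogen or phosphorus excretion changes the diet that a pig producer chooses [1] [2]. Dubeau and Ntigura Habingabwa [1] describe this change for one tax at a time. As the tax grows, the producer moves along the Pareto set of a bicriteria linear program, and the taxed excretion can only fall. Their tables also record the untaxed excretion, which behaves differently. Over the first ten changes of diet caused by the phosphorus tax, nitrogen excretion reverses direction five times.

This suggests a question. A regulator has chosen final taxes on several pollutants and must introduce them gradually. Can the taxes be raised in such an order that the pollutants are not repeatedly swapped for one another?

We call *rebound* the part of the movement of an excretion that is undone during the transition. For an excretion that ends below its initial level, it is the sum of all the increases. Value each pollutant at the increase of its tax, and let $V$ be the value of the net reduction. We assume that the feasible set is bounded and that a schedule may specify the diet when several are optimal. We prove that some continuous schedule of nondecreasing taxes has total rebound at most $V$. If the speed of each tax must stay within a fraction $\kappa\le1$ of its average, the bound is $V/\kappa$. These bounds hold for any number of pollutants, and they are optimal already for two pollutants and three ingredients.

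The paper is organized as follows. Section 2 states the problem. Section 3 proves the bounds and deduces that any two points of the Pareto set are joined, within that set, by a line at most three times as long as their distance, in a norm given by their weights. Section 4 gives an algorithm for two taxes, and another for any number of taxes when the producers can be divided into groups. It also shows that a rule which does not look ahead cannot have a bound independent of the number of pollutants.

Several lines of earlier work are related. Ambec and Coria [3] compare taxes and quotas for two interacting pollutants; their subject is the choice of instrument rather than the transition. Cottle [4] and Topkis [5] obtain monotone responses to a parameter under structural conditions on the data, which we do not assume. The closest general tool is Minty's parametrization of a monotone operator [6]. It yields paths along which taxes and excretions are both Lipschitz, but a tax may fall or become negative along them. Connectedness of the Pareto set is classical [7] [8], and [9] is a recent extension to weakly efficient solutions of unbounded convex polynomial problems. These results do not bound the length of a connecting path. We know of no earlier bound of either kind proved here.

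We borrow three ideas. A fictitious player who sets prices comes from Arrow and Debreu [10]. The use of the ellipsoid method to build a mixture comes from Papadimitriou and Roughgarden [11]. The Hadamard construction in Section 4.5 adapts Lemma 5.4 of Bubeck *et al.* [12]. Finally, Section 5 returns to the pig diet data.

## 2. Linear Programming Problem with Several Taxes

Let $\mathcal S=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ be the set of feasible diets. Throughout, $\mathcal S$ is nonempty and bounded. A diet has cost $cx$ and excretions $Ex=(e_1(x),\dots,e_k(x))$. Under the tax vector $\mu\in\mathbb R^k$ the producer solves

$$(P(\mu))\qquad \min\{cx+\mu\cdot Ex\mid x\in\mathcal S\}.$$

Let $\mathcal S(\mu)$ be the set of optimal diets. Adding two optimality inequalities gives

$$(\mu'-\mu)\cdot(Ex-Ex')\ge0\qquad\text{for }x\in\mathcal S(\mu),\ x'\in\mathcal S(\mu').\tag{1}$$

We are given initial and final taxes $\mu^-,\mu^+$ and diets $x^-\in\mathcal S(\mu^-)$, $x^+\in\mathcal S(\mu^+)$. Set

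$$\delta=\mu^+-\mu^-,\qquad v=Ex^--Ex^+,\qquad V=\delta\cdot v\ge0.$$

For a sequence of diets $x^0=x^-,x^1,\dots,x^N=x^+$, let $h^t=Ex^{t-1}-Ex^t$. The *rebound* of excretion $i$ is

$$R_i=\frac12\Big(\sum_{t=1}^N|h_i^t|-|v_i|\Big).\tag{2}$$

It is the smaller of the total rise and the total fall of $e_i$. Deleting intermediate diets cannot increase it.

An *$N$-step schedule*, with $N\ge2$, is such a sequence together with taxes $\mu^0=\mu^-,\dots,\mu^N=\mu^+$ for which $x^t\in\mathcal S(\mu^t)$. Its *speeds* are the vectors $N(\mu^t-\mu^{t-1})$.

A *continuous schedule* consists of a continuous piecewise linear map $\mu:[0,1]\to\mathbb R^k$ from $\mu^-$ to $\mu^+$, dates $0=\tau_0\le\dots\le\tau_{q+1}=1$, and diets $x^0=x^-,\dots,x^q=x^+$ such that

$$x^j\in\mathcal S(\mu(\tau))\qquad\text{for all }\tau\in[\tau_j,\tau_{j+1}].$$

Its speeds are the derivatives of $\mu$.

Given a vector of tolerances $\omega\ge0$, a schedule of either kind is *$\omega$-admissible* if the speed of tax $i$ always lies in $[\delta_i-\omega_i,\delta_i+\omega_i]$. The choice $\omega=0$ moves the taxes along a straight line. If $\delta>0$, the choice $\omega=\delta$ means that no tax ever falls or rises at more than twice its average speed.

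## 3. Structure of the Schedules

### 3.1. Existence

Fix $N$ and $\omega$, and consider the polytope

$$\mathcal X=\Big\{\xi\in[-1,1]^{k\times N}\ \Big|\ \sum_{t=1}^N\xi_i^t=0\text{ for all }i\Big\}.$$

To $\xi\in\mathcal X$ we associate the taxes $\mu^t(\xi)$ that start at $\mu^-$ and have speeds $\delta_i+\omega_i\xi_i^t$. They end at $\mu^+$ and respect the tolerances. For $\mathbf x=(x^1,\dots,x^{N-1})\in\mathcal S^{N-1}$, completed by $x^0=x^-$ and $x^N=x^+$, define

$$\ell(\xi,\mathbf x)=N\sum_{t=1}^N\big(\mu^t(\xi)-\mu^{t-1}(\xi)\big)\cdot h^t=V+\sum_{i=1}^k\omega_i\sum_{t=1}^N\xi_i^th_i^t.$$

This function is affine in $\xi$ and affine in $\mathbf x$.

**Lemma 3.1.**

*1) If $x^t\in\mathcal S(\mu^t(\xi))$ for all $t$, then $\ell(\xi,\mathbf x)\ge0$.*

*2) For every $\mathbf x\in\mathcal S^{N-1}$, we have $\min_{\xi\in\mathcal X}\ell(\xi,\mathbf x)\le V-\sum_i\omega_iR_i$.*

*Proof.* Part 1) follows by applying (1) to each step.

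For 2), fix $i$. Suppose that $h_i^1,\dots,h_i^N$ has no more positive terms than negative ones. Put $\xi_i^t=-1$ at all positive terms, $\xi_i^t=1$ at equally many negative terms, and $\xi_i^t=0$ elsewhere. Then $-\sum_t\xi_i^th_i^t$ is at least the total fall of $e_i$. In the other case put $1$ at all negative terms and $-1$ at equally many positive terms, so that $-\sum_t\xi_i^th_i^t$ is at least the total rise. In both cases $\sum_t\xi_i^t=0$ and $\sum_t\xi_i^th_i^t\le-R_i$. ∎

**Theorem 3.2.** *For every $\omega\ge0$ and $N\ge2$ there is an $\omega$-admissible $N$-step schedule with*

$$\sum_{i=1}^k\omega_iR_i\le V.\tag{3}$$

*Proof.* Consider a game with two players. The regulator chooses $\xi\in\mathcal X$ and minimizes $\ell(\xi,\mathbf x)$. The producer chooses $\mathbf x\in\mathcal S^{N-1}$ and minimizes

$$\sum_{t=1}^{N-1}\big(cx^t+\mu^t(\xi)\cdot Ex^t\big).$$

Restrict both players to the vertices of their polytopes. By Nash's theorem [13], this finite game has an equilibrium in mixed strategies. Both objectives are affine in each argument, so the barycenters $\xi^*$ and $\mathbf x^*$ of these strategies are best replies to each other on the full polytopes.

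The producer's problem separates over $t$, so $x^{*t}\in\mathcal S(\mu^t(\xi^*))$ and we have a schedule. By Lemma 3.1 and the optimality of $\xi^*$,

$$0\le\ell(\xi^*,\mathbf x^*)=\min_{\xi\in\mathcal X}\ell(\xi,\mathbf x^*)\le V-\sum_i\omega_iR_i.\qquad∎$$

Since (3) does not depend on $N$, we can pass to the limit.

**Theorem 3.3.** *For every $\omega\ge0$ there is an $\omega$-admissible continuous schedule satisfying (3), in which the number of changes of diet is at most the number of faces of $\mathcal S$.*

*Proof.* For each $N$ take a schedule from Theorem 3.2. Let $F_t$ be the smallest face of $\mathcal S$ containing $x^t$. Since $\mathcal S(\mu^t)$ is a face, $F_t\subseteq\mathcal S(\mu^t)$.

Set $s_0=0$. Given $s_j$, let $t_j$ be the last index with $F_{t_j}=F_{s_j}$, and set $s_{j+1}=t_j+1$. Stop when $t_p=N$. The faces $F_{s_0},\dots,F_{s_p}$ are distinct, so $p+1$ is at most the number of faces. The diet $x^{s_j}$ is optimal for both $\mu^{s_j}$ and $\mu^{t_j}$.

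Along a subsequence of values of $N$, the number $p$ is constant and

$$s_j/N\to\tau_j,\qquad\mu^{s_j}\to\nu^j,\qquad x^{s_j}\to\bar x^j\qquad(0\le j\le p).$$

Put $\tau_{p+1}=1$ and $\nu^{p+1}=\mu^+$. One step changes the taxes by $O(1/N)$, so $\mu^{t_j}\to\nu^{j+1}$. Hence $\bar x^j$ is optimal for $\nu^j$ and $\nu^{j+1}$, and therefore on the segment joining them. Admissibility gives

$$|\nu_i^{j+1}-\nu_i^j-(\tau_{j+1}-\tau_j)\delta_i|\le(\tau_{j+1}-\tau_j)\omega_i.$$

Thus the linear interpolation of the points $(\tau_j,\nu^j)$ is well defined and has admissible speeds. We append the diet $x^+$ at date $1$.

The sequence $x^{s_0},\dots,x^{s_p},x^+$ satisfies (3), because deleting diets does not increase the rebounds. By continuity, so does its limit. ∎

Taking $\omega=\kappa\delta$ and using (2) answers the question of the introduction.

**Corollary 3.4.** *Let $\delta>0$ and $0<\kappa\le1$. There is a continuous schedule in which each tax rises at between $1-\kappa$ and $1+\kappa$ times its average speed, and*

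$$\sum_i\delta_iR_i\le\frac V\kappa,\qquad\sum_t\sum_i\delta_i|h_i^t|\le\Big(1+\frac2\kappa\Big)\sum_i\delta_i|v_i|.$$

### 3.2. Optimality of the Bound

Some of our examples have negative data. Adding a constant to the cost or to an excretion of all diets removes this and changes nothing else.

**Theorem 3.5.** *Let $0\le\kappa\le1$ and $0<\varepsilon\le1$. There is a problem with three ingredients, $\mu^-=(0,0)$, $\mu^+=(1,1)$ and $v=(2\kappa+3\varepsilon,0)$, in which every $(\kappa,\kappa)$-admissible continuous schedule has $R_1+R_2\ge2$. For $\kappa=1$ this holds for every continuous schedule with nondecreasing taxes.*

Letting $\varepsilon\to0$ shows that both constants of Corollary 3.4 are optimal for every $\kappa$. The case $\kappa=0$ shows that no bound in terms of $V$ holds for taxes raised in fixed proportions.

*Proof.* The diets are all the mixtures of the following ingredients, where $f=c+e_1+e_2$ is the cost under the final taxes.

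| Ingredient | $e_1$ | $e_2$ | $f$ |
|---|---|---|---|
| A | $2\kappa+3\varepsilon$ | $0$ | $\varepsilon/2$ |
| B | $\kappa-1+\varepsilon$ | $\kappa+1+\varepsilon$ | $\varepsilon^2/20$ |
| C | $0$ | $0$ | $0$ |

With $r=(1,1)-\mu$, the taxed cost is $f-r\cdot e$. The unique optimum is A at $\mu^-$ and C at $\mu^+$.

At date $\tau$, admissibility gives $(1-\kappa)(1-\tau)\le r_i\le(1+\kappa)(1-\tau)$. Hence $r\ge0$ and $(1+\kappa)r_2\ge(1-\kappa)r_1$. For $\kappa=1$ these two facts only require nondecreasing taxes. It follows that $r\cdot e_B\ge\varepsilon(r_1+r_2)$.

At some date $r_1+r_2=\varepsilon/10$. There the taxed cost of B is at most $-\varepsilon^2/20$, that of A is at least $\varepsilon/2-5\varepsilon/10=0$, and that of C is $0$. So the schedule passes through B, and its total variation is at least

$$\|e_A-e_B\|_1+\|e_B-e_C\|_1\ge2\kappa+3\varepsilon+4.$$

By (2), $R_1+R_2\ge2$. ∎

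**Remark 3.6.** Diets that are not vertices of $\mathcal S$ are needed in Theorem 3.3. Take $\mathcal S=[0,1]^{M+1}$, $\mu^-=(0,0)$, $\mu^+=(1,1)$, $x^-=0$ and $x^+=(1,\dots,1)$. Give the variable $x_0$ cost $0$ and excretions $(-M,M)$. For $1\le j\le M$, give $x_j$ cost $j/(M(M+1))$ and excretions $(1,-1-1/M)$. Then $v=(0,1)$ and $V=1$. The variable $x_0$ can change only when $\mu_1=\mu_2$, and at most one other variable is then tied. So a continuous schedule using only vertices has $R_1\ge M-1$.

**Remark 3.7.** The choice among ties can be removed by an arbitrarily small surcharge $\varepsilon\|Ex\|_2^2$, which makes the optimal excretions unique. Theorem 3.2 remains true for any continuous convex cost. Indeed (1) still holds, and the game has an equilibrium by Kakutani's fixed point theorem. Section 4.4 gives another way to remove this choice.

### 3.3. Link to the Pareto Set

We now regard $e_1,\dots,e_k$ as arbitrary linear criteria to be minimized, one of which may be the cost. Let $\mathcal S_c=E\mathcal S$, and let $\mathcal E_c\subseteq\mathcal S_c$ be the Pareto set in the criterion space. A point belongs to $\mathcal E_c$ if and only if it minimizes over $\mathcal S_c$ a weighted-sum with strictly positive weights [14]. In particular $\mathcal E_c$ is a finite union of faces, and is compact.

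For $w\ge0$ write $\|z\|_w=\sum_iw_i|z_i|$. With two criteria, $\mathcal E_c$ is a monotone polygonal line, so the length of an arc equals the distance between its ends. The next theorem extends this to any number of criteria.

**Theorem 3.8.** *Let $Q,Q'\in\mathcal E_c$ minimize $\lambda\cdot z$ and $\lambda'\cdot z$ over $\mathcal S_c$, respectively, where $\lambda,\lambda'\ge0$. Put $w=\lambda+\lambda'$. Then $Q$ and $Q'$ are joined by a polygonal line in $\mathcal E_c$ whose length for $\|\cdot\|_w$ is at most*

$$\|Q-Q'\|_w+2(\lambda'-\lambda)\cdot(Q-Q')\le3\|Q-Q'\|_w.$$

*The constant $3$ is optimal already for three criteria.*

*Proof.* Choose strictly positive weights $\alpha,\alpha'$ for which $Q,Q'$ are optimal. Apply Theorem 3.3 with $c=0$, $\mu^-=\lambda+\varepsilon\alpha$, $\mu^+=\lambda'+\varepsilon\alpha'$ and $\omega=w$, and with end diets that map to $Q$ and $Q'$. Integrating the speeds from the nearer end gives

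$$\mu(\tau)\ge(1-\tau)\mu^-+\tau\mu^+-\min\{\tau,1-\tau\}\,w\ge\varepsilon\big((1-\tau)\alpha+\tau\alpha'\big)>0.$$

Two consecutive diets are therefore optimal for the same positive weights, so the segment joining their images lies in $\mathcal E_c$. By (2) and (3), the resulting line has length at most $\|Q-Q'\|_w+2(\mu^+-\mu^-)\cdot(Q-Q')$. Its number of vertices is bounded independently of $\varepsilon$. A convergent subsequence as $\varepsilon\to0$ gives the required line. The second inequality follows from $|\lambda_i'-\lambda_i|\le w_i$.

For optimality, let $0<\varepsilon<1/2$ and let $\mathcal S_c$ be the triangle with vertices

$$Q=(1,0,-\varepsilon),\qquad U=\big(1-\varepsilon,\ 2\varepsilon-1,\ -\varepsilon(1-\varepsilon)\big),\qquad Q'=(0,0,0).$$

The coordinate sums are $1-\varepsilon$, $\varepsilon^2$ and $0$, so we may take $\lambda=0$ and $\lambda'=(1,1,1)$. Since $z_3=-\varepsilon z_1$ on the triangle, a point is efficient exactly when its $z_2$ is smallest for its value of $z_1$. Thus $\mathcal E_c=[Q,U]\cup[U,Q']$. Its length is $3-3\varepsilon$, while $\|Q-Q'\|_1=1+\varepsilon$. ∎

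**Corollary 3.9.** *For every $w>0$, any two points of $\mathcal E_c$ are joined in $\mathcal E_c$ by a polygonal line whose length is at most six times the diameter of $\mathcal E_c$, both measured by $\|\cdot\|_w$.*

*Proof.* Join each point to the same minimizer of $w\cdot z$, using $\lambda=0$ and $\lambda'=w$. ∎

The norm in Theorem 3.8 cannot be fixed independently of the two points. For the triangle with vertices $(0,\varepsilon,1)$, $(\varepsilon,0,1)$ and $(\varepsilon/2,\varepsilon/2,0)$, the Pareto set consists of the two edges through the last vertex. Its ends are at $\ell_1$ distance $2\varepsilon$, and its length exceeds $2$.

## 4. Computation of the Schedules

### 4.1. Preliminaries

In Sections 4.1 to 4.3 we take $k=2$ and $\omega=\delta>0$. After including the initial taxes in $c$ and replacing $e_i$ by $\delta_ie_i$, we may assume that $\mu^-=(0,0)$ and $\mu^+=(1,1)$. We look for taxes of the form

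$$\mu^t=\frac2N(u_t,\ t-u_t),\qquad u_0=0,\quad u_N=N/2.\tag{4}$$

They are admissible when $\lambda_t=u_t-u_{t-1}$ lies in $[0,1]$ for all $t$.

For $1\le t<N$ and $0\le u\le t$, the producer's problem at the taxes $\frac2N(u,t-u)$ is the weighted-sum problem, with weights $1-u/t$ and $u/t$, of the bicriteria program

$$(B_t)\qquad\min_{x\in\mathcal S}\Big(cx+\frac{2t}Ne_2(x),\ \ cx+\frac{2t}Ne_1(x)\Big).$$

Let $L_t$ be the number of segments of its Pareto set. The algorithm of [1], a form of dichotomic search (see also [15]), finds the extreme points and their weight intervals in at most $2L_t+3$ calls to a linear program solver ([1], Theorem 4.11). We keep the diet that produced each extreme point.

Put $y(x)=e_2(x)-e_1(x)$, which is proportional to the difference of the two criteria. The Pareto set of $(B_t)$ defines a staircase $\Gamma_t$ in the $(u,y)$ plane, running from $u=0$ to $u=t$. Each extreme point gives a horizontal segment, and each segment of the Pareto set gives a vertical one. By (1), both coordinates are nondecreasing along $\Gamma_t$. Every point of $\Gamma_t$ corresponds to an optimal diet, which is a stored diet or a mixture of two.

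For an accuracy $\eta>0$, we use the increasing function

$$\psi(s)=\frac12+\frac{s}{2(|s|+2\eta)}.$$

It satisfies

$$\min\{\psi(s),1-\psi(s)\}=\frac{\eta}{|s|+2\eta},\qquad(1-\psi(s))s\le\eta,\qquad\psi(s)s\ge-\eta.\tag{5}$$

### 4.2. Algorithm

The algorithm tries to make $y$ change by the same amount $\theta$ at each step. It adjusts $\theta$ until the taxes arrive at their target.

**Algorithm (Two taxes)**

**STEP 0.** Initialization.

(A) Compute $\Gamma_1,\dots,\Gamma_{N-1}$.

(B) Set $u_0=0$, $y_0=y(x^-)$ and $y_N=y(x^+)$.

(C) Choose $D\ge\eta$ such that $y_0$, $y_N$ and all ordinates of the staircases lie in one interval of length $D$.

**STEP 1.** Evaluation for a given $\theta\in[-D,D]$.

(A) For $t=1,\dots,N-1$, find $(u_t,y_t)\in\Gamma_t$ with

$$u_t-u_{t-1}=\psi(\theta+y_{t-1}-y_t).\tag{6}$$

(B) Set $\Phi(\theta)=u_{N-1}+\psi(\theta+y_{N-1}-y_N)-N/2$.

**STEP 2.** Bisect $[-D,D]$, keeping $\Phi\le0$ at the left end and $\Phi\ge0$ at the right end, until the midpoint $\theta$ satisfies $|\Phi(\theta)|\le\eta/(2D+2\eta)$.

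**STEP 3.** For this $\theta$, output the taxes (4), the diets corresponding to the points $(u_t,y_t)$, and the end diets $x^\pm$.

Equation (6) has exactly one solution. Indeed, if $0\le u_{t-1}\le t-1$, its left side minus its right side is continuous and strictly increasing along $\Gamma_t$, negative at $u=0$, and positive at $u=t$.

Write $s_t=\theta+y_{t-1}-y_t$. Then $\Phi(\theta)=\sum_{t=1}^N(\psi(s_t)-\frac12)$, so $\Phi(-D)\le0\le\Phi(D)$, as STEP 2 requires. Termination is proved in Section 4.3.

**Theorem 4.1.** *The output is a $(1,1)$-admissible $N$-step schedule with $R_1+R_2\le V+6N\eta$. Moreover, one of the two excretions has total rise at most $2N\eta$.*

*Proof.* We have $\lambda_t=\psi(s_t)$ for $t<N$, and $\lambda_N=\psi(s_N)-\Phi(\theta)$. Since $|s_t|\le2D$, the stopping test and (5) give, for every $t$,

$$0\le\lambda_t\le1,\qquad(1-\lambda_t)s_t\le2\eta,\qquad\lambda_ts_t\ge-2\eta.$$

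So the schedule is admissible. By (1), $\lambda_th_1^t+(1-\lambda_t)h_2^t\ge0$. Also $h_1^t-h_2^t=y_t-y_{t-1}=\theta-s_t$. Therefore

$$h_1^t\ge(1-\lambda_t)(\theta-s_t)\ge(1-\lambda_t)\theta-2\eta,$$

$$h_2^t\ge-\lambda_t(\theta-s_t)\ge-\lambda_t\theta-2\eta.$$

Suppose that $\theta\ge0$, and recall that $\sum_t\lambda_t=N/2$. The first line shows that the total rise of $e_1$ is at most $2N\eta$, and that $v_1\ge N\theta/2-2N\eta$. The second shows that the total rise of $e_2$ is at most $N\theta/2+2N\eta\le v_1+4N\eta$.

The total fall of $e_2$ is its total rise plus $v_2$, so it is at most $V+4N\eta$. Hence $R_1\le2N\eta$ and $R_2\le V+4N\eta$. For $\theta<0$, exchange the two excretions. ∎

### 4.3. Complexity

**Theorem 4.2.** *The algorithm makes at most $\sum_{t=1}^{N-1}(2L_t+3)$ calls to a linear program solver, all in STEP 0. With $L=\max_tL_t$, STEPS 1 and 2 take $O\big(N^2\log(L+2)\log(2D/\eta)\big)$ arithmetic operations and comparisons.*

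*Proof.* The number of calls was given in Section 4.1. To solve (6), we locate the right segment of $\Gamma_t$ by binary search and then evaluate $\psi$ or its inverse. One evaluation of $\Phi$ thus takes $O(N\log(L+2))$ operations.

It remains to count the bisections. Dividing $c$, $E$, $\theta$ and $\eta$ by $D$ does not change the $u_t$, so assume $D=1$ and $\eta\le1$. On $[-2,2]$ the derivative $\psi'(s)=\eta/(|s|+2\eta)^2$ lies between $1/K$ and $K$, where $K=16/\eta$.

Let $\Delta$ denote the difference between two runs of STEP 1. By (6), for some $m\in[1/K,K]$,

$$\Delta u_t+m\Delta y_t=\Delta u_{t-1}+m\Delta y_{t-1}+m\Delta\theta.$$

Since $\Gamma_t$ is monotone, $\Delta u_t\Delta y_t\ge0$. Hence $a_t=|\Delta u_t|+|\Delta y_t|$ satisfies $a_t\le K(a_{t-1}+|\Delta\theta|)$, with $a_0=0$. By induction $a_t+|\Delta\theta|\le(K+1)^t|\Delta\theta|$, and so

$$|\Delta\Phi|\le K(a_{N-1}+|\Delta\theta|)\le(K+1)^N|\Delta\theta|.$$

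The current interval always contains a zero of $\Phi$. The test of STEP 2 is therefore met after $O(N\log(2/\eta))$ bisections. ∎

### 4.4. Any Number of Taxes

Suppose that identical producers can be divided into groups with shares $\pi_j\ge0$, $\sum_j\pi_j=1$. Group $j$ follows its own schedule, with diets $\mathbf x_j$, between the common initial and final states. Total excretions are then those of the average $\sum_j\pi_j\mathbf x_j$. In this setting we need no control over which optimal diet the solver returns.

**Theorem 4.3.** *Let $k,N\ge2$, $\omega\ge0$ and $0<\eta\le D$, where $\|Ex-Ex'\|_\omega\le D$ for all $x,x'\in\mathcal S$. With $O(k^2N^3\log(kND/\eta))$ calls to any solver for $(P(\mu))$, and one further linear program, one can compute shares and $\omega$-admissible $N$-step schedules whose average satisfies $\sum_i\omega_iR_i\le V+\eta$. All intermediate diets are those returned by the solver.*

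*Proof.* The polytope $\mathcal X$ spans a space of dimension $d=k(N-1)$. In that space it contains the unit ball and lies in the ball of radius $\sqrt{kN}$. Run the ellipsoid method from the larger ball. Each central cut multiplies the volume by at most $e^{-1/(2d+2)}$ ([16], Chapter 8).

If the current center $\xi_j$ is outside $\mathcal X$, cut in the direction of a violated bound. Otherwise solve $(P(\mu^t(\xi_j)))$ for $1\le t<N$, and record the diets $\mathbf x_j$ and the affine function $\ell_j=\ell(\cdot,\mathbf x_j)$. By Lemma 3.1, $\ell_j(\xi_j)\ge0$. Stop if $\ell_j$ is constant on $\mathcal X$, and otherwise keep the half where $\ell_j\le\ell_j(\xi_j)$. The first center is $0$, so at least one function is recorded.

Put $\sigma=\eta/(2ND)$, and stop as soon as the number of iterations exceeds $2d(d+1)\ln(\sqrt{kN}/\sigma)$. We claim that

$$\min_{\xi\in\mathcal X}\max_j\ell_j(\xi)\ge-\eta.$$

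Otherwise some $\xi^*\in\mathcal X$ has $\ell_j(\xi^*)<-\eta$ for all recorded $j$. Each $\ell_j$ varies by at most $2ND$ on $\mathcal X$, so all of them are negative on $(1-\sigma)\xi^*+\sigma\mathcal X$. Then no $\ell_j$ is constant, and this set is never cut. It contains a ball of radius $\sigma$, whose volume exceeds that of the last ellipsoid. This contradiction proves the claim.

By linear programming duality, one linear program gives shares with $\sum_j\pi_j\ell_j\ge-\eta$ on $\mathcal X$. This sum is $\ell(\cdot,\sum_j\pi_j\mathbf x_j)$, and part 2) of Lemma 3.1 completes the proof. ∎

### 4.5. Need for Foresight

Both algorithms use the responses to later taxes when they choose the earlier ones. We show that some such information is necessary.

Take $\mu^-=0$ and $\mu^+=\mathbf 1=(1,\dots,1)$. A *rule* assigns to each problem a continuous schedule with nondecreasing taxes. For $0<s<k$, let $e[s]$ be the excretion vector of the first diet in use when $\sum_i\mu_i=s$. The rule is *myopic* if, for each $s$, the vector $e[s]$ depends only on

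1) the costs and excretions of $x^-$ and $x^+$;

2) the sets of optimal vectors $(cx,Ex)$ at the taxes $\mu\in[0,1]^k$ with $\sum_i\mu_i\le s$.

**Theorem 4.4.** *Let $k\ge2$ be a power of two. For every myopic rule there is a problem with $V=2$ on which*

$$\sum_iR_i\ge\frac{k-1}{4\sqrt{2k\ln(4k)}}-1.$$

By Corollary 3.4, the same problem has a schedule with $\sum_iR_i\le2$.

*Proof.* Let $\mathbf 1,H_1,\dots,H_{k-1}$ be mutually orthogonal vectors with entries $\pm1$, and put $\gamma=(2k\ln(4k))^{-1/2}$. For $\sigma\in\{-1,1\}^{k-1}$ and $0\le j<k$, set

$$T_j=\{z\ge0\mid\mathbf 1\cdot z=1,\ H_i\cdot z=\gamma\sigma_i\text{ for }1\le i\le j\}.$$

Call $\sigma$ *good* if $(\mathbf 1+\gamma\sum_i\sigma_iH_i)/k\ge0$. This vector then lies in every $T_j$. For uniformly random $\sigma$, Hoeffding's inequality [17] shows that a given coordinate is negative with probability at most $e^{-1/(2k\gamma^2)}=1/(4k)$. So $\sigma$ is good with probability at least $3/4$.

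We define a problem for each good $\sigma$. Put $\rho_j=(8k^2)^{-j}$ and $\varepsilon_j=\rho_j/(2k^2)$ for $j<k$. *Level* $j$ consists of the vectors

$$(\text{cost},\text{excretions})=(\varepsilon_j-\mathbf 1\cdot e,\ e),\qquad e\in T_j+\frac{k-j}{k^2}\mathbf 1.$$

Level $k$ is the origin, with $\varepsilon_k=0$. The ingredients are the vertices of these levels, and the diets are all their mixtures.

Let $r=\mathbf 1-\mu\ge0$ and $\rho=\mathbf 1\cdot r$. The least taxed cost on level $j$ is $\varepsilon_j-g_j$, where $g_j$ is the maximum of $r\cdot e$ on that level. Since the $T_j$ are nested subsets of the unit simplex,

$$\rho/k^2\le g_j-g_{j'}\le2\rho\qquad(j<j'\le k).$$

If $\rho\ge\rho_j$, level $j$ is strictly cheaper than every later level, because $\varepsilon_j<\rho/k^2$. If $\rho=\rho_j$, it is also strictly cheaper than every earlier level, because $\varepsilon_{j-1}-\varepsilon_j>2\rho_j$.

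Take for $x^-$ a diet of level $0$ with $e=\frac2k\mathbf 1$, and for $x^+$ the origin. They are optimal at $0$ and at $\mathbf 1$, and $V=\|v\|_1=2$. The vector $p_j=e[k-\rho_j]$ comes from level $j$. As the rule is myopic, it depends only on $\sigma_1,\dots,\sigma_j$. Define it as $0$ for prefixes that no good $\sigma$ extends.

For uniformly random $\sigma$, the events $\sigma_j=-\operatorname{sign}(H_j\cdot p_{j-1})$, with $\operatorname{sign}0=1$, are independent and have probability $1/2$. With probability at least $1/2$, at least $(k-1)/2$ of them occur. This therefore happens for some good $\sigma$. For each event that occurs, $H_j\cdot p_j=\gamma\sigma_j$ gives

$$\|p_j-p_{j-1}\|_1\ge|H_j\cdot(p_j-p_{j-1})|\ge\gamma.$$

The total variation is at least $\gamma(k-1)/2$, and (2) gives the result. ∎

## 5. An Application: Pig Diet Formulation

We use the values and units of Table 4 of [1], and report no new computation. Let the phosphorus tax rise from $0$ to $0.012$, with no tax on nitrogen. The producer then moves from the efficient extreme point $Q_0$ to $Q_{10}$. Table 1 lists the two ends and the points at which nitrogen excretion changes direction.

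**Table 1.** Turning points of nitrogen excretion under the phosphorus tax, from [1].

| Point | Least phosphorus tax | Phosphorus | Nitrogen |
|---|---|---|---|
| $Q_0$ | 0 | 6.21226 | 0.19021 |
| $Q_1$ | 0.00430 | 6.18977 | 0.18661 |
| $Q_3$ | 0.00458 | 5.91713 | 0.18927 |
| $Q_5$ | 0.00531 | 5.69979 | 0.18742 |
| $Q_6$ | 0.00632 | 5.61223 | 0.18802 |
| $Q_8$ | 0.00789 | 5.56609 | 0.18566 |
| $Q_{10}$ | 0.01013 | 5.35505 | 0.18975 |

The rebound of nitrogen is $0.00735$, about sixteen times its net fall of $0.00046$. With nitrogen as the first pollutant, $\delta=(0,0.012)$ and

$$V=0.012\,(6.21226-5.35505)<0.0103.$$

Apply Theorem 3.3 with $\omega=(\omega_1,0)$. The phosphorus tax still rises uniformly. It is accompanied by a temporary charge on nitrogen, which starts and ends at zero and stays between $-\omega_1/2$ and $\omega_1/2$, so it may be a subsidy at some dates. Some such schedule has nitrogen rebound below $0.0103/\omega_1$. For $\omega_1=3$ this is less than half the rebound in Table 1. The guarantee is calculated from the two end states alone, without the three-criteria Pareto set.

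## 6. Conclusion

In a linear program with a bounded feasible set, and with a suitable choice among tied optima, several taxes can always be raised so that the value of the rebound does not exceed the value of the net reduction. This bound is optimal and independent of the number of pollutants. It also gives a quantitative form of the connectedness of the Pareto set. For two taxes, an $N$-step schedule meeting the bound to any accuracy is obtained from $N-1$ bicriteria Pareto sets.

For three or more taxes, our algorithm requires dividing the producers into groups. We do not know whether a single $N$-step schedule satisfying (3) can be found in time polynomial in $N$ and the size of the data.

## References

[1] Dubeau, F. and Ntigura Habingabwa, M.E. (2018) Fast Computation of Pareto Set for Bicriteria Linear Programs with Application to a Diet Formulation Problem. *American Journal of Operations Research*, **8**, 323-342.

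[2] Dubeau, F., Julien, P.-O. and Pomar, C. (2011) Formulating Diets for Growing Pigs: Economic and Environmental Considerations. *Annals of Operations Research*, **190**, 239-269.

[3] Ambec, S. and Coria, J. (2013) Prices vs Quantities with Multiple Pollutants. *Journal of Environmental Economics and Management*, **66**, 123-140.

[4] Cottle, R.W. (1972) Monotone Solutions of the Parametric Linear Complementarity Problem. *Mathematical Programming*, **3**, 210-224.

[5] Topkis, D.M. (1978) Minimizing a Submodular Function on a Lattice. *Operations Research*, **26**, 305-321.

[6] Minty, G.J. (1962) Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, **29**, 341-346.

[7] Yu, P.L. and Zeleny, M. (1975) The Set of All Nondominated Solutions in Linear Cases and a Multicriteria Simplex Method. *Journal of Mathematical Analysis and Applications*, **49**, 430-468.

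[8] Naccache, P.H. (1978) Connectedness of the Set of Nondominated Outcomes in Multicriteria Optimization. *Journal of Optimization Theory and Applications*, **25**, 459-467.

[9] Hieu, V.T. (2026) A Connectedness Result for Convex Polynomial Multi-Objective Optimization without Boundedness. arXiv:2610.01029.

[10] Arrow, K.J. and Debreu, G. (1954) Existence of an Equilibrium for a Competitive Economy. *Econometrica*, **22**, 265-290.

[11] Papadimitriou, C.H. and Roughgarden, T. (2008) Computing Correlated Equilibria in Multi-Player Games. *Journal of the ACM*, **55**, Article 14.

[12] Bubeck, S., Klartag, B., Lee, Y.T., Li, Y. and Sellke, M. (2018) Chasing Nested Convex Bodies Nearly Optimally. arXiv:1811.00999.

[13] Nash, J. (1951) Non-Cooperative Games. *Annals of Mathematics*, **54**, 286-295.

[14] Isermann, H. (1974) Proper Efficiency and the Linear Vector Maximum Problem. *Operations Research*, **22**, 189-191.

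[15] Cohon, J.L., Church, R.L. and Sheer, D.P. (1979) Generating Multiobjective Trade-Offs. *Water Resources Research*, **15**, 1001-1010.

[16] Bertsimas, D. and Tsitsiklis, J.N. (1997) Introduction to Linear Optimization. Athena Scientific, Belmont.

[17] Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, **58**, 13-30.
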